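# HALF OF THE LOGARITHM SURVIVES WHEN THE VALUE OF THE GAME IS KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a zero-sum game with a strict pure equilibrium, a learner that sees only its own rewards can guarantee Nash regret $O(H\log T+H/\gamma)$. Here $H$ sums the inverse row gaps and $\gamma$ is the column gap. In stochastic bandits, the $\log T$ term disappears once the optimal mean is known. We ask whether it disappears in games once the value is known, as it is in every symmetric game. Exactly half of it survives. Against adaptive opponents the optimal regret is $(\frac12+o(1))\,c(u)\log T$, where $c(u)$ is the Lai–Robbins constant of the equilibrium column. The surviving half is the cost of being observed. If the opponent reacts with delay $T^\delta$, the coefficient $\frac12$ becomes $(\frac12-\delta)^+$, and against oblivious opponents the regret is bounded. More generally, suppose the value is known to within $T^{-\alpha}$ and the regret may grow as $\gamma^{-p}$ for small column gaps. Then the optimal coefficient is $(\max\{\frac12,1-\alpha\}-\frac{p}{p+1}\delta)^+$. One algorithm, with a single confidence parameter, attains all these rates.

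## 1 INTRODUCTION

Consider a learner that repeatedly plays an unknown zero-sum game and never sees its opponent's actions. Its Nash regret is its expected total shortfall from the value. When the game has a strict pure equilibrium, Ito et al. (2026) bound this regret by $O(H\log T/\gamma)$ for Tsallis-INF (Zimmert & Seldin, 2021). The paper *Logarithm-free corruption bounds for Tsallis-INF*, cited here as [LF], improves the bound to $O(H\log T+H/\gamma)$ and gives a lower bound for each term.

Those two lower bounds differ in one respect. The games that force the $1/\gamma$ term all have the same value [LF, Lemma 17], while the games that force the logarithm have different values [LF, Lemma 18]. In stochastic bandits, moreover, knowing the optimal mean permits bounded regret (Bubeck et al., 2013; Garivier et al., 2019). This suggests that the remaining logarithm is just the cost of learning the value. *Does a learner who knows the value lose only a bounded amount?*

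The answer is no, and we determine what this knowledge is worth. Let $v$ be the value, $\mu_i$ the reward of row $i$ against the equilibrium column, and $\Delta_i=v-\mu_i$. With $\mathrm{kl}$ the Bernoulli relative entropy and $i^\star$ the equilibrium row, put

$$H=\sum_{i\ne i^\star}\frac1{\Delta_i},\qquad c_\theta(u)=\sum_{i\ne i^\star}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\theta)},\qquad c(u)=c_v(u).$$

A consistent learner that does not know $v$ pays at least $(1-o(1))\,c(u)\log T$ (Lai & Robbins, 1985). With $v$ known, the optimum is half of this.

**Contributions.** Theorem 1 gives the optimal leading term as a function of three quantities: the accuracy with which the value is known, the opponent's delay, and the permitted dependence on $\gamma$. Table 1 lists special cases.

*Table 1: Nash regret. The four rows containing $c(u)$ are exact leading terms.*

| Result | Value | Opponent | Regret |
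|---|---|---|---|
| Ito et al. (2026) | unknown | adaptive | $O(H\log T/\gamma)$ |
| [LF] | unknown | adaptive | $O(H\log T+H/\gamma)$ |
| Theorem 1 | known | adaptive | $\frac12c(u)\log T$ |
| Theorem 1 | within $T^{-\alpha}$ | adaptive | $\max\{\frac12,1-\alpha\}\,c(u)\log T$ |
| Theorem 1 | known | delay $T^\delta$ | $(\frac12-\delta)^+c(u)\log T$ |
| Theorem 1, keeping $1/\gamma$ dependence | known | delay $T^\delta$ | $\frac{1-\delta}2c(u)\log T$ |
| Corollary 3 | known | oblivious | bounded in $T$ |

The two rows with delay $T^\delta$ show that the terms separated in [LF] can be traded against each other. Against a delayed opponent, a smaller logarithmic coefficient requires a worse power of $1/\gamma$.

**When it matters.** Every symmetric game, meaning $u(i,j)+u(j,i)=1$, has value $1/2$. A strict pure equilibrium is then an action that beats every other action. The lower bound $\frac12c(u)\log T$ holds within this class, even with two actions (Section 3.1).

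**Why the bandit argument fails.** A learner with bounded regret must eventually trust an arm that looks optimal. In a fixed bandit this is safe, because a bad arm reveals itself at a fixed rate. In a fixed game, the opponent can hold a bad row $T^{-1/2}$ below the value throughout play. This is expensive for the opponent if the learner finds the good row, but an adaptive opponent can then stop at once.

## 2 SETTING AND ALGORITHM

### 2.1 Games, delays, and advice

The game is $u:[K]\times\mathcal Y\to[0,1]$, with $K\ge2$ and $2\le|\mathcal Y|<\infty$. It has a strict pure equilibrium $(i^\star,y^\star)$. Thus, with $\mu_i=u(i,y^\star)$ and $v=\mu_{i^\star}$,

$$\Delta_i=v-\mu_i>0\quad(i\neq i^\star),\qquad \gamma=\min_{y\ne y^\star}u(i^\star,y)-v>0.$$

The game has *margin* $a>0$ if every $\mu_i$ lies in $[a,1-a]$ and every row gap is at least $a$. The margin places no restriction on $\gamma$. Write $\nu=\min_i\min\{\mu_i,1-\mu_i\}$.

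Let $\mathcal F_0$ contain the opponent's private randomness. Let $\mathcal F_t$ also contain all actions, rewards and learner randomization through round $t$. An opponent has *delay* $d\in\{1,\dots,T\}$ if its action $Y_t$ is $\mathcal F_{\max\{t-d,0\}}$-measurable. Delay $1$ gives the adaptive opponent of [LF], and delay $T$ gives an oblivious one. A round with $Y_t\ne y^\star$ is a *deviation*.

The learner chooses $I_t$ from its own history and fresh randomness. It observes only a reward $r_t\in[0,1]$, whose mean given $\mathcal F_{t-1}$ and that randomness is $u(I_t,Y_t)$. Its Nash regret is

$$\mathrm{NR}_T=\mathbb E\sum_{t=1}^T\big[v-u(I_t,Y_t)\big].$$

The learner receives *advice* $(\theta,\varepsilon)$ satisfying $\theta\le v\le\theta+\varepsilon$. The value is known when $\varepsilon=0$.

Throughout, $M$ denotes a universal constant and $\kappa$ a constant depending only on $K$ and $a$. Both are at least $1$ and may increase from line to line.

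### 2.2 Screen and commit

Fix $\beta\ge2$. An *account* is a list of rewards from one row. An account with $n\ge1$ entries and average $\bar r$ is *refuted*, and closed, once

$$\bar r<\theta\qquad\text{and}\qquad n\,\mathrm{kl}(\bar r,\theta)\ge\beta+\log(n(n+1)).\tag{1}$$

The algorithm $\mathrm{SC}(\theta,\beta)$ runs in *attempts*. Each attempt starts with all rows active, empty accounts, and a fresh copy of importance-weighted Tsallis-INF on all $K$ rows.

1. **Screening.** While at least two rows are active, make the $s$-th round of the attempt a *probe* with probability $1/(2\sqrt s)$, independently of the past.
   - In a probe, play a least-probed active row and enter the reward in its account. Deactivate the row if its account is refuted.
   - Otherwise, play one round of Tsallis-INF. These are the only rounds it sees.
2. **Commitment.** Open a new account for the last active row. Play that row, entering every reward, until the account is refuted. Then start a new attempt.

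## 3 MAIN RESULT AND LOWER BOUND

Fix $\alpha\in(0,\infty]$ and $\delta\in[0,1]$. Set $\varepsilon=T^{-\alpha}$, with $\varepsilon=0$ if $\alpha=\infty$, and set $d=\lceil T^\delta\rceil$. The learner may know $T$ and $d$. Let $\overline{\mathrm{NR}}_T(u)$ be the supremum of its regret in $u$ over valid advice, reward laws, and opponents with delay $d$.

For $1\le p<\infty$, call a learner *$p$-uniform* if, for every $a$,

$$\overline{\mathrm{NR}}_T(u)\le T^{o(1)}\gamma^{-p}$$

uniformly over games with margin $a$. Call it *$\infty$-uniform*, or consistent, if for every $a$ we have $\overline{\mathrm{NR}}_T(u)\le T^{o(1)}$ uniformly over games with margin $a$ and $\gamma\ge a$. Tsallis-INF is $1$-uniform. We read $p/(p+1)$ as $1$ when $p=\infty$.

**Theorem 1 (The exact coefficient).** *For $p\in[1,\infty]$, let*

$$\varphi=\Big(\max\Big\{\frac12,\,1-\alpha\Big\}-\frac{p}{p+1}\,\delta\Big)^+.$$

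*(a) Every $p$-uniform learner satisfies $\liminf_T\overline{\mathrm{NR}}_T(u)/\log T\ge\varphi\,c(u)$ in every game with positive margin.*

*(b) With $\beta=2+\varphi\log T+3\log\log T$, the learner $\mathrm{SC}(\theta,\beta)$ is $p$-uniform. In every game with positive margin it satisfies*

$$\overline{\mathrm{NR}}_T(u)\le\varphi\,c(u)\log T+O(\log\log T).$$

*For $p<\infty$, the remainder is $O(\log\log T+\gamma^{-p})$, with a constant depending only on $K$, $a$ and $\alpha$.*

Part (b) follows from a finite-horizon bound. Define

$$b(x)=\sqrt{x\,(\beta+2\log(1+x))},\qquad f(x)=1+\varepsilon x+b(x),\qquad F=f(T).$$

**Theorem 2 (Finite-horizon upper bound).** *Let $u$ have margin $a$, and let $\varepsilon\le a/2$ and $\beta\ge2$. Against every opponent, $\mathrm{SC}(\theta,\beta)$ satisfies*

$$\mathrm{NR}_T\le c_\theta(u)\beta+\kappa\log\beta+M\,\frac{H+\nu^{-2}}{\gamma}+2e^{-\beta}F.\tag{2}$$

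*There is also a constant $\kappa_0=\kappa_0(K,a)$ such that, if the opponent has delay $d$ and $\kappa_0\beta^2e^{-\beta}F\le\gamma d$, then*

$$\mathrm{NR}_T\le c_\theta(u)\beta+\kappa\log\beta+\frac{\kappa}{\gamma}\Big(1+e^{-\beta}\log\frac1\gamma\Big).\tag{3}$$

For equilibrium columns with entries in $[1/4,3/4]$, the third term of (2) is $O(H/\gamma)$, as in [LF].

**Corollary 3 (Bounded regret).** *The algorithm $\mathrm{SC}(v,2)$ does not use $T$. In every game with margin $a$ and against every oblivious opponent, it satisfies*

$$\sup_T\mathrm{NR}_T\le\frac{\kappa}{\gamma}\log\frac e\gamma .$$

*At horizon $T$, the same bound holds for every delay $d\ge\kappa\sqrt{T\log(eT)}/\gamma$.*

### 3.1 A lower bound for every learner

**Proposition 4.** *Let $u$ have margin $a$, let $\varepsilon\le a/4$, and fix a learner with advice $(v,\varepsilon)$. Fix $i\ne i^\star$. Let $x$ be the expected number of plays of row $i$ when the opponent always plays $y^\star$ and rewards are Bernoulli.*

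*Let $0<g\le a$ and $0<\gamma'\le a/4$. There is a $K\times2$ game $u'$ with a strict pure equilibrium, value $v+\varepsilon$, row gaps $g+\varepsilon$ and column gap $\gamma'$ that has the following property. For every $d$ and every integer $n$ with $x<n\le T/2$, some opponent with delay $d$ forces*

$$\mathrm{NR}_T(u')\ge\frac{\varepsilon T+g\sqrt T}{2}\exp\Big(-\frac{x\,\mathrm{kl}(\mu_i,v+\varepsilon+\gamma')+3/a}{1-x/n}\Big)-\gamma'(n+d).\tag{4}$$

*If $g=a$, then $u'$ has margin $a/2$. If $u$ is symmetric, $\varepsilon=0$ and $g=\gamma'$, then $u'$ can instead be taken to be a symmetric $K\times K$ game.*

Consequently, for a known value and $p=\infty$, Theorem 1(a) holds in symmetric games even for learners that are consistent only on symmetric games.

## 4 WHY EXACTLY ONE HALF SURVIVES

This section outlines the mechanism. The proofs are in Appendices A–C.

**The cost of confidence.** Rejecting all the bad rows at confidence level $e^{-\beta}$ costs about $c(u)\beta$. With probability about $e^{-\beta}$, the learner rejects the good row and settles on a bad one. Knowing the value limits the damage, because a shortfall much larger than $\sqrt T$ is visible. The advice error adds $\varepsilon T$. Balancing $c(u)\beta$ against $e^{-\beta}(\sqrt T+\varepsilon T)$ gives the coefficient $\max\{\frac12,1-\alpha\}$.

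**The cost of deception.** To disguise a bad row, the opponent must deviate. With delay $d$, it must fix $d$ rounds of play before it knows whether the learner has been fooled. Usually the learner has not, and these deviations pay it order $\gamma d$. Both (2)–(3) and (4) therefore reflect the expression

$$c(u)\beta+\Big(e^{-\beta}\big(\sqrt T+\varepsilon T\big)-\gamma d\Big)^+.$$

A $p$-uniform learner must keep the second term below roughly $\gamma^{-p}$ for every $\gamma$. The minimum of $\gamma d+\gamma^{-p}$ has order $d^{p/(p+1)}$, which gives $\varphi$.

**Hiding the tests.** If the tests were predictable, the opponent could prolong them without charge. Screening hides them among rounds of Tsallis-INF. Then $N$ deviations contaminate only about $\sqrt N$ probes. By [LF], they also add only $O(\sqrt{NH})$ to the regret of Tsallis-INF. The gain of order $\gamma N$ absorbs both costs and leaves the leading constant intact.

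## 5 DISCUSSION

The Lai–Robbins cost $c(u)\log T$ splits into two equal parts. Knowing the value to accuracy $T^{-1/2}$ removes the first. Once the value is known, delaying the opponent by about $\sqrt T$ rounds removes the second.

**Limitations.** The optimal tuning uses the horizon and the delay. The results assume a strict pure equilibrium whose column has entries in $(0,1)$, and Appendix A.5 gives a fallback for other games. The constant $c(u)$ is optimal in the worst case over reward laws on $[0,1]$, with Bernoulli rewards as the hard case. The algorithm controls Nash regret and has no external-regret guarantee.

**Open problems.** We do not know whether the factor $\log(e/\gamma)$ in Corollary 3 can be removed. The exact coefficient of $\log\log T$ is also open.

## REFERENCES

[LF] Anonymous. Logarithm-free corruption bounds for Tsallis-INF. Submission to ICLR 2027.

S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.

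E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. *COLT*, 2026.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

A. Maiti, K. Jamieson, and L. J. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. *SAGT*, 2025.

J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

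H. Robbins and D. Siegmund. The expected sample size of some tests of power one. *Annals of Statistics*, 2(3), 1974.

Yixuan Zhang, R. Zhu, and Q. Xie. On the peril of (even a little) nonstationarity in satisficing regret minimization. arXiv:2603.18514, 2026.

Yuheng Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22(28), 2021.

## A PROOF OF THE UPPER BOUNDS

Until Section A.5, the hypotheses of Theorem 2 hold. In particular, $\theta-\mu_i\ge\Delta_i/2\ge a/2$ for $i\ne i^\star$. We call these rows *bad*. Every phase is cut off at round $T$.

### A.1 Accounts

**Lemma 5.** *Consider an account of row $i$ that is closed at refutation or earlier. Suppose the decision to enter a round is made before its reward is drawn. Let $n$ be the final number of entries, and let $D$ be the number that come from deviations. Conditionally on the history when the account opens:*

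*(a) If $i=i^\star$, the account is refuted with probability at most $e^{-\beta}$.*

*(b) Its entries satisfy $\sum_{s\le n}(v-r_s)\le f(n)$ on every path.*

*(c) If $i$ is bad, then*

$$\mathbb En\le\frac{\beta}{\mathrm{kl}(\mu_i,\theta)}+\kappa\log\beta+\frac{4\,\mathbb ED}{\nu\Delta_i}.$$

*Proof.* (a) Pad the account with ones after it closes. Every entry has conditional mean at least $\theta$, so $\mathbb E[e^{-\lambda r_s}\mid\text{past}]\le1-\theta+\theta e^{-\lambda}$ for $\lambda\ge0$. By the Chernoff bound, (1) holds at a given size $j$ with probability at most $e^{-\beta}/(j(j+1))$. Sum over $j$.

(b) The claim is trivial for $n\le1$. Otherwise the account was not refuted at size $n-1$, so Pinsker's inequality gives $\sum_{s<n}(\theta-r_s)\le b(n)$. The last entry adds at most $1$, and replacing $\theta$ by $v$ adds at most $\varepsilon n$.

(c) Put $k=\mathrm{kl}(\mu_i,\theta)$ and $\lambda=\log\frac{\theta(1-\mu_i)}{\mu_i(1-\theta)}$. The function $z\mapsto\mathrm{kl}(\min\{z,\theta\},\theta)$ is convex, so it lies above its tangent $k-\lambda(z-\mu_i)$. Since the account was not refuted at size $n-1$,

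$$kn\le\beta+2\log(1+n)+k+\lambda+\lambda\sum_{s\le n}(r_s-\mu_i).$$

This also holds for $n\le1$. Each summand has conditional mean $0$ outside deviations and at most $1$ in a deviation. With $x=\mathbb En$, optional stopping and Jensen's inequality give

$$kx\le\beta+2\log(1+x)+k+\lambda+\lambda\,\mathbb ED.$$

Concavity of the logarithm gives $2\log(1+x)\le2\log(4\beta/k)+k(1+x)/(2\beta)$. Rearrange, using $(1-\frac1{2\beta})^{-1}\le1+\frac1\beta\le2$, to obtain

$$kx\le\beta+\kappa\log\beta+2\lambda\,\mathbb ED.$$

Finally, $\lambda\le2(\theta-\mu_i)/\nu$ and $k\ge2(\theta-\mu_i)^2$, so $\lambda/k\le2/(\nu\Delta_i)$. □

The function $b$ is the geometric mean of two nonnegative increasing concave functions. Hence $b$ and $f$ are increasing and concave. For $0<z\le1$ we also have

$$b(x)\le2zx+\frac{\beta+\log(1/z)}{z}.\tag{5}$$

This follows from $\sqrt{xy}\le zx+y/(4z)$ and $\log(1+x)\le2\log(1/z)+z^2x$.

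### A.2 Tsallis-INF at a stopping time

In its $s$-th round, Tsallis-INF samples from the distribution $\pi_s$ that minimizes

$$\Big\langle\pi,\sum_{j<s}\hat\ell_j\Big\rangle-2\sqrt s\sum_i\sqrt{\pi_i},\qquad\text{where}\quad\hat\ell_{j,i}=\frac{\mathbf 1\{I_j=i\}(1-r_j)}{\pi_{j,i}}.$$

Put $\sigma_s=\sum_{i\ne i^\star}\sqrt{\pi_{s,i}/s}$. We use two results from [LF].

**(F1)** [LF, Theorem 1 and (82).] If $n$ is deterministic and the first $n$ rounds contain at most $N$ deviations in expectation, then

$$\mathbb E\sum_{s\le n}\sigma_s\le M\big(H\log(en)+\sqrt{NH}\big).$$

**(F2)** [LF, (54)–(56), the standard stability analysis.] There are adapted variables $\rho_s\ge0$ with $\mathbb E_{s-1}\rho_s\le M\sigma_s+M\sqrt{K/s}\,\mathbf 1\{s\le MK\}$ such that, on every path and for every $n$,

$$\sum_{s\le n}\big(\langle\pi_s,\hat\ell_s\rangle-\hat\ell_{s,i^\star}\big)\le2\sqrt K+\sum_{s\le n}(2\sigma_s+\rho_s).$$

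**Lemma 6.** *Stop Tsallis-INF at a bounded stopping time $m$. If its rounds contain at most $N$ deviations in expectation, then*

$$R:=\mathbb E\sum_{s\le m}\big[u(i^\star,Y_s)-u(I_s,Y_s)\big]\le MH\log\big(e+\mathbb E\sqrt m\big)+\frac{MH}\gamma+\frac{\gamma N}8.$$

*Proof.* By (F2) and optional stopping, $R\le M(K+\mathbb E\sum_{s\le m}\sigma_s)$. Split this sum at $n=\max\{1,\lceil(\mathbb E\sqrt m)^2\rceil\}$.

For $s\le n$, continue the run beyond $m$ against $y^\star$ and apply (F1).

For $s>n$ and any $\lambda>0$, Cauchy–Schwarz gives

$$\sigma_s\le\sqrt{H\langle\Delta,\pi_s\rangle/s}\le\frac H{\lambda s}+\lambda\langle\Delta,\pi_s\rangle .$$

The first part is controlled by $\mathbb E\sum_{n<s\le m}1/s\le\mathbb E\sqrt{m/n}\le1$. For the second, $u(i^\star,y)-u(i,y)\ge\Delta_i-\mathbf 1\{y\ne y^\star\}$ implies $\mathbb E\sum_{s\le m}\langle\Delta,\pi_s\rangle\le R+N$.

Using $\sqrt{NH}\le H/\lambda+\lambda N$, we obtain a universal $M_0\ge1$ with

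$$R\le M_0\big(K+H\log(en)+2H/\lambda+\lambda R+2\lambda N\big).$$

Take $\lambda=\gamma/(32M_0)$, rearrange, and use $K\le2H$. □

### A.3 One attempt

In this section, condition on the history at the start of an attempt. Let $N$ be the expected number of deviations during its screening, and put

$$A=c_\theta(u)\beta+\kappa\log\beta+M(H+\nu^{-2})/\gamma .$$

**Lemma 7.** *The expected Nash regret of the screening is at most $A-\gamma N/4$.*

*Proof.* Suppose the screening has $L$ rounds, of which $S$ are probes. Let $n_i$ count the probes of row $i$, and let $D_i$ count those made in deviations. The probe coin is independent of the opponent's current action. Also, the sum of $1/(2\sqrt s)$ over any $j$ distinct indices is at most $\sqrt j$. Hence, by Jensen's inequality,

$$\sum_i\mathbb ED_i\le\sqrt N,\qquad\text{and also}\qquad\mathbb ES=\mathbb E\sum_{s\le L}\frac1{2\sqrt s}\ge\frac12\,\mathbb E\sqrt L.\tag{6}$$

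Probes of $i^\star$ have nonpositive regret. By Lemma 5(c), the other probes cost at most

$$\sum_{i\ne i^\star}\big(\Delta_i\mathbb En_i+\mathbb ED_i\big)\le c_\theta(u)\beta+\kappa\log\beta+\frac{5\sqrt N}\nu.\tag{7}$$

Whenever $i^\star$ is probed, some bad row is active and has at least as many earlier probes. Thus $S\le1+2\sum_{i\ne i^\star}n_i$. Lemma 5(c) and (6) now give $\mathbb E\sqrt L\le\kappa(\beta+\sqrt N)$. It follows that

$$H\log\big(e+\mathbb E\sqrt L\big)\le H\log\Big(\kappa\beta\big(1+\sqrt{N/H}\big)\Big)\le\kappa\log\beta+\sqrt{NH}.$$

Each screening round goes to Tsallis-INF with probability at least $1/2$. Its rounds therefore contain between $N/2$ and $N$ deviations in expectation. In each of them, $u(i^\star,Y_t)\ge v+\gamma$. By Lemma 6, the Nash regret of the Tsallis-INF rounds is at most

$$\kappa\log\beta+M\sqrt{NH}+\frac{MH}\gamma+\frac{\gamma N}8-\frac{\gamma N}2.\tag{8}$$

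Add (7) and (8), and use $5\sqrt N/\nu+M\sqrt{NH}\le\gamma N/8+M(H+\nu^{-2})/\gamma$ with a larger $M$ on the right. □

Let $B$ be the event that the attempt commits to a bad row. This requires a refutation of $i^\star$, so $\Pr(B)\le e^{-\beta}$. Let $n$ be the length of the commitment, and put $W=\mathbb E[\mathbf 1_Bf(n)]$. By Lemma 5(b) and optional stopping, commitment to a bad row contributes at most $W$ to the regret.

Let $N'$ be the expected number of deviations during commitment to $i^\star$. That commitment contributes at most $-\gamma N'$. Therefore

$$\text{expected regret of the attempt}\ \le\ A-\frac\gamma4(N+N')+W,\qquad W\le e^{-\beta}F.\tag{9}$$

The next lemma uses the delay to set $W$ against the negative term.

**Lemma 8.** *Suppose the opponent has delay $d$. Let $D$ be the number of deviations in the $d$ rounds beginning with the first round of the attempt, ignoring rounds after $T$. Then $D$ is determined at the start of the attempt, $N+N'\ge D/2$, and*

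$$W\le1+e^{-\beta}\,b\big(\kappa(\beta+D)\big)+\kappa e^{-\beta}F\,\frac{\beta^2+D}{d}.\tag{10}$$

*Proof.* By the definition of delay, the opponent's next $d$ actions are already determined. With probability at least $1-2e^{-\beta}\ge1/2$, neither account of $i^\star$ is refuted. On that event the attempt lasts until $T$, and every round belongs to the screening or to a commitment to $i^\star$. Hence $N+N'\ge D/2$.

For $d=1$, (10) follows from $W\le e^{-\beta}F$. Let $d\ge2$ and $h=\lfloor d/2\rfloor\ge d/3$. We split according to the screening length $L$.

*Short screening.* Condition further on the history at the end of screening, on the event $B\cap\{L\le h\}$. The first $n\wedge h$ rounds of the commitment contain at most $D$ deviations. Lemma 5(c) bounds the conditional mean of $n\wedge h$ by $x=\kappa(\beta+D)$. Moreover,

$$f(n)\le f(n\wedge h)+F\,\frac{n\wedge h}h .$$

Since $f$ is increasing and concave and $\varepsilon\le F/T\le F/d$,

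$$\mathbb E\big[\mathbf 1_{B\cap\{L\le h\}}f(n)\big]\le e^{-\beta}\Big(1+b(x)+\frac{4Fx}d\Big).\tag{11}$$

*Long screening.* It remains to show that

$$\Pr(B,\ L>h)\le\kappa e^{-\beta}\,\frac{\beta^2+D}{h}.\tag{12}$$

Let $\kappa_1=\kappa_1(K,a)$ be sufficiently large. If $h<\kappa_1(\beta^2+D)$, then (12) follows from $\Pr(B)\le e^{-\beta}$. So assume $h\ge\kappa_1(\beta^2+D)$, and put $w=\sqrt h/(8K)\ge1$. Toss all of the first $h$ probe coins, even if screening ends earlier. Consider three events.

1. At least $\sqrt h/4$ of these coins call for a probe. The mean number is at least $\sqrt h/2$, so this fails with probability at most $e^{-\sqrt h/16}$.
2. At most $aw/8$ of them call for a probe in a deviation. The deviations are predetermined, so this count is a sum of independent Bernoulli variables with mean at most $\sqrt D$. The failure probability is at most $e^{2\sqrt D-aw/8}\le e^{-aw/16}$.
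3. For each bad row and each $j\ge w$, the noise $r_t-u(I_t,Y_t)$ in its first $j$ probes, if they occur, sums to at most $aj/8$. By Azuma–Hoeffding, this fails with probability at most $K\sum_{j\ge w}e^{-a^2j/32}$.

Suppose all three events hold and $L>h$. Then some bad row $i$ is active after $h$ rounds. Under the least-probed rule, no row has more than one probe more than an active row. So row $i$ has $j\ge2w-1\ge w$ probes.

By events 2 and 3, the average of these probes is at most $\mu_i+a/4\le\theta-a/4$. By Pinsker's inequality, the statistic in (1) is at least $ja^2/8$. For large $\kappa_1$, this exceeds $\beta+\log(j(j+1))$ for all $j\ge w$. Row $i$ would then be inactive, a contradiction.

Thus $\Pr(L>h)\le\kappa_2e^{-\sqrt h/\kappa_2}$, where $\kappa_2=\kappa_2(K,a)$ does not depend on $\kappa_1$. If $\kappa_1\ge4\kappa_2^2$, this is at most

$$e^{-\beta}\kappa_2e^{-\sqrt h/(2\kappa_2)}\le\kappa e^{-\beta}/h .$$

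This proves (12). Multiply (12) by $F$ and add (11) to get (10). □

### A.4 Completion of Theorem 2 and Corollary 3

*Proof of Theorem 2.* An attempt is followed by another only if one of its two accounts for $i^\star$ is refuted. The expected number of attempts is therefore at most

$$(1-2e^{-\beta})^{-1}\le1+3e^{-\beta}\le2 .$$

By (9), each attempt has conditional expected regret at most $A+e^{-\beta}F$. Since $3e^{-\beta}c_\theta(u)\beta\le\kappa$, this proves (2).

For (3), choose $\kappa_0$ so large that the last term of (10) is at most $1+\gamma D/16$. Apply (5) to the middle term with $z=\gamma/(32\kappa)$, where $\kappa$ is the constant in (10). Since $\beta e^{-\beta}\le1$, this gives

$$W\le\frac{\gamma D}8+\frac\kappa\gamma\Big(1+e^{-\beta}\log\frac1\gamma\Big).$$

The negative term in (9) is at most $-\gamma D/8$, so it cancels the first term. Summing over attempts gives (3). □

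*Proof of Corollary 3.* Take $\varepsilon=0$ and $\beta=2$, so that $F=O(\sqrt{T\log(eT)})$. Under the stated condition on $d$, (3) applies and gives the bound.

For an oblivious opponent, $d=T$. If the condition for (3) fails, then $T<\kappa_0F/\gamma$. Apply (5) with $z=\gamma/(4\kappa_0)$ to get

$$F\le1+\frac F2+\frac\kappa\gamma\log\frac e\gamma .$$

This bounds $F$, and (2) gives the claim. □

### A.5 Games outside the model

Modify the algorithm to switch permanently to Tsallis-INF after $\lceil\log T\rceil$ attempts. In the games above, this happens with probability at most $(2e^{-\beta})^{\lceil\log T\rceil}\le1/T$. The regret changes by at most $2$.

Now take any finite game whose mixed value is at most $\theta+\varepsilon$. Each run of Tsallis-INF has Nash regret $O(\sqrt{KT})$: pad it with zero losses to length $T$, apply the adversarial bound of Zimmert & Seldin (2021), and compare with an equilibrium mixture. Each attempt has at most $\sqrt T$ probes in expectation, and Lemma 5(b) still bounds its commitment. The modified algorithm therefore satisfies

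$$\mathrm{NR}_T\le\varepsilon T+O\Big(\sqrt{T(K+\beta+\log T)}\,\log T\Big).$$

## B PROOF OF PROPOSITION 4

**The game.** Define

$$\big(u'(j,1),\,u'(j,2)\big)=\begin{cases}(v+\varepsilon+\gamma',\ v+\varepsilon),&j=i,\\ (\mu_j,\ v-g),&j\ne i.\end{cases}$$

Since $2a\le v\le1-a$, all entries lie in $[a,1-a/2]$. The pair $(i,2)$ is a strict equilibrium with the stated value and gaps. The advice $(v,\varepsilon)$ is valid for both $u$ and $u'$. Rewards are Bernoulli.

**The opponent.** Let $\xi_t$ be independent Bernoulli variables with mean $q=T^{-1/2}$. The opponent plays column $2$ when $\xi_t=1$ and column $1$ otherwise. If row $i$ is played for the $(n+1)$-th time in round $\tau$, the opponent switches to always playing column $2$ from round $\tau+d$ on. This opponent has delay $d$.

Let $Q$ be the law of the interaction, and let $E$ be the event that row $i$ is played at most $n$ times.

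**Its payoff.** The only cell with negative regret is $(i,1)$. It has regret $-\gamma'$ and occurs at most $n+d$ times. A round with $I_t\ne i$ has regret at least $\varepsilon+g\xi_t$, and $\xi_t$ is independent of $I_t$. Hence

$$\mathrm{NR}_T(u')\ge(\varepsilon+gq)(T-n)\,Q(E)-\gamma'(n+d).\tag{13}$$

**Change of measure.** Let $Q^\circ$ be the law when the opponent never switches. The two interactions agree until row $i$ has been played $n+1$ times, so $Q(E)=Q^\circ(E)$. Under $Q^\circ$, the learner faces a Bernoulli bandit with means $\mu'_j=(1-q)u'(j,1)+q\,u'(j,2)$.

For $j\ne i$, we have $|\mu_j'-\mu_j|\le q$ and $\mu'_j\in[a,1-a]$. Thus

$$\mathrm{kl}(\mu_j,\mu_j')\le\frac{q^2}{a(1-a)}\le\frac2{aT}.$$

Also, $\mu'_i\in[v,v+\varepsilon+\gamma']$. Let $P$ be the law of the learner's observations in $u$ against $y^\star$. The chain rule and data processing (Garivier et al., 2019, inequality (6)) give

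$$x\,\mathrm{kl}(\mu_i,v+\varepsilon+\gamma')+\frac2a\ \ge\ \mathrm{kl}\big(P(E),Q^\circ(E)\big)\ \ge\ P(E)\log\frac1{Q(E)}-\log2 .$$

Markov's inequality gives $P(E)\ge1-x/n$. Substituting the resulting bound on $Q(E)$ into (13), with $T-n\ge T/2$, proves (4).

**Symmetric games.** A strict equilibrium of a zero-sum game is unique, so symmetry gives $y^\star=i^\star$ and $v=1/2$. For every $j\ne i$, set $u'(i,j)=\frac12+g$ and $u'(j,i)=\frac12-g$. Leave the other entries of $u$ unchanged. This game is symmetric and has the strict equilibrium $(i,i)$, with all gaps equal to $g$. Its columns $i^\star$ and $i$ are columns $1$ and $2$ above, with $\varepsilon=0$ and $\gamma'=g$. The same opponent applies. □

## C PROOF OF THEOREM 1

Write $\omega=\max\{\frac12,1-\alpha\}$ and $\psi=p/(p+1)$, so that $\varphi=(\omega-\psi\delta)^+$.

**Lower bound.** Use the advice $\theta=v$, Bernoulli rewards, and the constant opponent $y^\star$. The regret is $\sum_{i\ne i^\star}\Delta_ix_i\ge0$, where $x_i$ is the expected number of plays of row $i$. We may therefore assume $\varphi>0$. It suffices to show that, for each bad row,

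$$\liminf_T\frac{x_i\,\mathrm{kl}(\mu_i,v)}{\log T}\ge\varphi .$$

Suppose this fails for row $i$. Since $\mathrm{kl}$ is continuous and $\varepsilon\to0$, there are $\varphi'<\varphi$ and $\eta\in(0,a/4]$ such that

$$x_i\,\mathrm{kl}(\mu_i,v+\varepsilon+\eta)\le\varphi'\log T$$

along a subsequence. Apply Proposition 4 with $g=a$, $\gamma'=\eta\,d^{\psi-1}$ and $n=\lceil\log^2T\rceil$. Then $x_i/n\to0$, and (4) gives

$$\mathrm{NR}_T(u')\ge T^{\omega-\varphi'-o(1)}-T^{\psi\delta+o(1)}.$$

The games $u'$ all have margin $a/2$. For $p<\infty$, uniformity bounds their regret by $T^{o(1)}(\gamma')^{-p}=T^{\psi\delta+o(1)}$. For $p=\infty$, the gap $\gamma'=\eta$ is fixed and the bound is $T^{o(1)}$. Both contradict $\omega-\varphi'>\omega-\varphi=\psi\delta$.

For the symmetric statement in Section 3.1, use $g=\gamma'=\eta$ instead.

**Upper bound.** Horizons below a threshold depending on $K$, $a$ and $\alpha$ are covered by $\mathrm{NR}_T\le T$. Take $T$ larger, so that $\varepsilon\le a/2$. Since $c_\theta(u)\le c(u)+\kappa\varepsilon$,

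$$c_\theta(u)\beta+\kappa\log\beta\le\varphi\,c(u)\log T+O(\log\log T).$$

We have $F=O(T^\omega\sqrt{\log T})$ and $\omega-\varphi\le\psi\delta$. The choice of $\beta$ therefore gives

$$\beta^2e^{-\beta}F=O\big(d^{\psi}/\sqrt{\log T}\big).\tag{14}$$

If $p=\infty$ and $\gamma\ge a$, then (14) verifies the condition for (3) at all large $T$. The last term of (3) is bounded.

If $p<\infty$, there are two cases for large $T$.

- If $\gamma\ge d^{\psi-1}$, then $\gamma d\ge d^\psi$, so (3) applies. Also $\log(1/\gamma)\le\log T\le e^\beta$, so its last term is at most $\kappa/\gamma$.
- If $\gamma<d^{\psi-1}$, then (14) gives $e^{-\beta}F\le d^\psi\le\gamma^{-p}$, and we apply (2).

In both cases the regret is at most $\varphi\,c(u)\log T+O(\log\log T+\gamma^{-p})$, uniformly over games with margin $a$. Since $c(u)\le\kappa$, these bounds also prove $p$-uniformity. □

## D RELATED WORK

**Learning in zero-sum games.** The closest results are those of Ito et al. (2026) and [LF], neither of which gives the learner the value. Charging deviations against the gain of the equilibrium row is due to Ito et al. They also use the mixing probability $T^{-1/2}$, in a lower bound for non-strict equilibria. The trajectory bound of [LF] is what keeps the $H/\gamma$ term in (2) free of logarithms. Maiti et al. (2025) and Yuheng Zhang (2026) study polylogarithmic Nash regret beyond pure equilibria, with the opponent's actions observed.

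**Known benchmarks.** Bubeck et al. (2013) and Garivier et al. (2019) study bounded regret when the optimal mean is known. Zhang, Zhu & Xie (2026) show that nonstationarity destroys constant regret relative to a known threshold. In our setting one fixed row is always safe, and the regret is signed. This is why an oblivious opponent cannot force growth, however often it changes its action.

**Techniques.** Rule (1) is a test of power one in the sense of Robbins & Siegmund (1974). Screening is a form of successive elimination (Even-Dar et al., 2006). Protecting an elimination procedure by running it on rare random rounds goes back to Lykouris et al. (2018). Qian & Wei (2026) separate adaptive from oblivious adversaries for dynamic regret, using an adversary that withdraws an opportunity as soon as the learner finds it. The opponent in Appendix B uses a withdrawal of the same kind, and its cost $\gamma d$ determines the dependence on the delay.
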